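\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ds}{d_{\mathrm{stat}}}
\newcommand{\dpo}{d_{\mathrm{poly}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\mathrm{err}}

\title{Context-lumpable bandits with limited repetition:\\ the optimal polynomial-time regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bandits with $S$ contexts and $K$ arms in which the contexts form $r$ unknown blocks with identical mean rewards, and each arm may be played at most $B$ times in each context. Every context is served $n=Bm\le S(S+K)$ times, and $T=Sn$. Without the cap, efficient algorithms attain regret $\widetilde O(\sqrt{\mathrm{poly}(r)(S+K)T})$. We determine the best regret attainable in polynomial time under every cap. For $B\ge2$, the factor $S+K$ must be replaced by
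\[
S+K+\sqrt S\,\min\{m,\,K/\sqrt m\},
\]
and $B=1$ adds a further $K\sqrt S/m$. Our algorithm needs no separation, incoherence or balance assumption. The matching lower bound holds for all adaptive polynomial-time learners, uses a constant number of blocks, and assumes the bipartite planted clique conjecture. Exhaustive search removes the term involving the minimum, so that term is purely computational.
\end{abstract}

\section{Introduction}

A streaming service recommends titles to a population of users. The users fall into a few groups with common tastes, and the service does not know the groups. \citet{lee2023} showed that the cost of learning can then be additive in the numbers of users and titles. Their algorithm finds the groups by offering one title to one user many times, until it knows how much that user likes it. A real service cannot do this: a film is recommended once or twice, and an advertisement has a frequency cap.
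\begin{center}
\emph{How much repetition does an efficient algorithm need\\ in order to profit from lumpability?}
\end{center}

To state the problem, call the users contexts and the titles arms. The mean reward of arm $j\in[K]$ in context $i\in[S]$ is $A(i,j)$. The matrix $A$ is \emph{$r$-lumpable}, meaning that it has at most $r$ distinct rows. In each of $n$ rounds the learner plays one arm in every context, for a total of $T=Sn$ plays. No arm may be played more than $B$ times in the same context. With $m=n/B$, an optimal policy plays the $m$ best arms of each context $B$ times each. The regret is
\begin{equation}\label{eq:regret}
\Reg_T=\sum_{i=1}^S\Big(B\max_{|J|=m}\sum_{j\in J}A(i,j)-\E\sum_{s=1}^nA(i,j_{i,s})\Big),
\end{equation}
where $j_{i,s}$ is the arm played in context $i$ in round $s$. The choice $B=n$ allows unlimited repetition, as in \citet{lee2023}. The choice $B=1$ is the constraint of \citet{bresler2014}, and general caps were introduced by \citet{pal2023}.
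\begin{center}
\emph{For which caps is regret $\widetilde O(\sqrt{\mathrm{poly}(r)(S+K)T})$ attainable in polynomial time,\\ and what is the best polynomial-time regret for the other caps?}
\end{center}

We answer both questions. Define
\[
\ds=S+K+\mathbf 1\{B=1\}\frac{K\sqrt S}{m},\qquad
\dpo=\ds+\sqrt S\,\min\Big\{m,\frac K{\sqrt m}\Big\}.
\]
Our main result is that the optimal polynomial-time regret is $\min\{T,\sqrt{\dpo T}\}$. Theorem~\ref{thm:upper} attains this rate up to a polynomial in $r$ and logarithms. Theorem~\ref{thm:hard} shows, under the bipartite planted clique conjecture, that it cannot be improved by any power of $S$. For comparison we also show that the rate with unlimited computation is $\min\{T,\sqrt{\ds T}\}$. When $S=K$ and $B\ge2$, the two quantities have the following orders.
\begin{center}
\begin{tabular}{c|ccc}
 & $m\le S^{1/2}$ & $S^{1/2}\le m\le S^{2/3}$ & $S^{2/3}\le m\le S$\\\hline
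$\ds$ & $S$ & $S$ & $S$\\
$\dpo$ & $S$ & $m\sqrt S$ & $S^{3/2}/\sqrt m$
\end{tabular}
\end{center}
Two plays per arm are therefore enough statistically. An efficient learner needs about $n/\sqrt S$ plays per arm to reach the same rate, unless $m$ is nearly as large as $K$.

\subsection{Related works}

With unlimited repetition and randomly arriving contexts, \citet{lee2023} obtain regret $\widetilde O(\sqrt{r^3(S+K)T})$, and \citet{lu2026} improve this to $\widetilde O(\sqrt{r(S+K)T})$. Both algorithms are efficient. Both estimate individual entries of $A$, which a small cap makes impossible. From \citet{lee2023} we take the plan of refining a partition without ever dividing a block, and the rule that sorts scores and cuts at large gaps.

The closest work is that of \citet{pal2023}. For $B=\Theta(\log n)$ and constant $r$, they attain regret $\widetilde O(\sqrt{(S+K)T})$ by matrix completion. They assume balanced blocks, incoherence, a bounded condition number and a condition on every large set of columns, and they leave $B=1$ open. Our lower bound shows that no efficient algorithm keeps their rate once these assumptions are dropped. Other work on $B=1$ counts only likable recommendations \citep{bresler2014}, assumes that the items are clustered \citep{ariu2020}, or assumes random preferences \citep{bresler2021,karzand2025}.

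Computational gaps are well known for sparse principal components and sparse clustering when the data are given in advance \citep{berthet2013,loffler2022,even2025}. Our reduction uses three tools from that literature: conversion of bits to Gaussians \citep{ma2015}, Gaussian cloning \citep{brennan2018}, and blockwise rotations \citep{brennan2020}. These results do not apply directly, because a bandit learner chooses a small part of the matrix adaptively. Adaptivity is a known obstacle; for example, the query lower bounds of \citet{mardia2024} concern non-adaptive algorithms. We overcome it by hiding the planted instance behind a random hash of the arms.

In summary, we know of no earlier computational lower bound for this model, and of no earlier efficient algorithm with the optimal rate for general lumpable matrices under a cap.

\section{Notation and problem definition}

An unknown map $g:[S]\to[r]$ assigns contexts to blocks, and $A(i,j)=\mu(g(i),j)$. The learner knows $S,K,n,B$ and $r$. We assume that $m=n/B$ is an integer with $m\le K$. Rewards lie in $[0,1]$ and are drawn independently with the stated means. Replacing a reward $y$ by a coin of bias $y$, we may assume that they are Bernoulli.

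It is convenient to give every context $B$ \emph{tickets} for each arm and to draw the rewards of all tickets in advance. Each context must spend $n$ distinct tickets. When a procedure asks for a ticket that is already spent, it receives the recorded reward.

We write $|w|$ for the Euclidean norm. Let
\[
\Lambda=\lceil C_0r^2\log(2SKn)\rceil,\qquad Q=\Lambda^{C_1},
\]
where $C_0$ and $C_1$ are large absolute integers. We write $x\lesssim y$ if $x\le\Lambda^cy$ for an absolute constant $c$ \emph{that does not depend on $C_1$}. Thus $x\lesssim y/Q$ and $z\gtrsim y$ imply $x\le z/10$ once $C_1$ is large. Our regret bound is trivial if $Q>T$, so we assume $Q\le T$. Running times count operations on real numbers.

\section{Telling Blocks Apart with Few Repetitions}\label{sec:search}

In this section we construct a test that distinguishes two blocks. One arm carries too little signal, so the test must combine many arms on which the blocks differ. These arms have to be found before any context has been classified.

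Fix a set of arms $U$ and a distribution $\omega$ on blocks. A context from a block $b\sim\omega$ has \emph{readings} $\xi_j\in[-1,1]$ for $j\in U$. Given $b$, they are independent with means $f_j(b)$. If $B\ge2$, each arm also has a second, independent reading with the same mean. Section~\ref{sec:regret} builds readings from rewards.

A \emph{probe} is a pair of independent such contexts. It reports half the difference of their readings, which we denote by $X_j\in[-1,1]$. Its type $(b,b')$ has law $\pi=\omega\otimes\omega$, and the conditional mean of $X_j$ is
\[
D_j(b,b')=\tfrac12\big(f_j(b)-f_j(b')\big).
\]
We regard $D_j$ as a vector in $L^2(\pi)$, with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. These vectors span at most $r$ dimensions, and $\E X_jX_{j'}=\ip{D_j}{D_{j'}}$ for $j\ne j'$. For $w\in\mathbb R^U$, put $Dw=\sum_jw_jD_j$. We say that $w$ \emph{separates} if $\|Dw\|_\infty>\Lambda|w|$. In that case the score $\sum_jw_j\xi_j/|w|$ has means more than $2\Lambda$ apart on two blocks.

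\medskip\noindent\textbf{Algorithm 1 (Search).} The inputs are $U$, a batch size $N$ and a budget $\tau$.
\begin{enumerate}
\item Draw $L$ and $a$ independently and uniformly from the powers of two in $[1,2K]$. A \emph{heat} is a list of $L$ independent uniform arms from $U$.
\item Compute a seed vector $w$.
\item For $a'=Q^2a,\,2Q^2a,\,4Q^2a,\dots$, as long as $a'\le\tau$, replace $w$ by the result of a growth step of size $a'$.
\item Output all nonzero vectors that were computed.
\end{enumerate}
Every seed or growth step uses fresh heats and $N$ fresh probes, each taking at most $2\tau$ readings. The search ends early if a step is infeasible.

\paragraph{Seed for $a=1$.} If $B\ge2$, draw one heat and cut it into $\lceil L/\tau\rceil$ pieces of length at most $\tau$. Share the probes equally among the pieces. Each probe reads the arms of its piece twice, and the average product of the two readings estimates $\|D_j\|^2$. Return the coordinate vector of the arm with the largest estimate.

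If $B=1$, cut two heats in this way and share the probes equally among pairs of pieces. Find the distinct arms $j,j'$, one from each heat, with the largest average of $X_jX_{j'}$. Return the coordinate vector of $j$.

\paragraph{Seed for $a>1$.} This step requires $aL\le\tau$, and it has two versions.

The \emph{spectral seed} draws $a$ heats, and all probes read all their arms. It forms the empirical second-moment matrix on these arms and sets the diagonal to zero, as in \citet{florescu2016}. It returns one of the top $r$ eigenvectors at random.

The \emph{exhaustive seed} draws two groups of $a$ heats, and all probes read all their arms. A \emph{choice} picks at most one arm from each heat, with all picks distinct. Let $w$ and $w'$ put weight $1/a$ on the picks from the first and second group. The seed returns $w$ for the choice that maximizes the average of $(w\cdot X)(w'\cdot X)$. This is the only step in the paper that may take superpolynomial time.

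\paragraph{Growth step.} Draw $a'$ heats. Assign each of their $a'L$ positions to
\[
N_0=\min\{N,\lfloor N\tau/(a'L)\rfloor\}
\]
probes, cyclically, so that no probe receives more than $\tau$ positions. Every probe also reads the support of $w$. At a position holding arm $j$, average $X_j\sum_{j'\ne j}w_{j'}X_{j'}$ over the assigned probes. The position with the largest absolute average wins its heat. The new vector is the mean of the winners' coordinate vectors, each multiplied by the sign of its average.

This step is a sampled relative of the truncated power method \citep{yuan2013}. Doubling the number of winners halves the noise variance of the next comparison. The same budget can then screen twice as many arms.

\begin{theorem}\label{thm:search}
Let $d=\dpo$ for the spectral seed and $d=\ds$ for the exhaustive seed. Let $N\le S$ and $1\le\tau\le m$. Suppose that for some $k\le m$ and $v>0$, at least $k$ arms of $U$ have $\|D_j\|^2\ge v$, and
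\begin{equation}\label{eq:H}
N\tau kv\ge Q^6md.
\end{equation}
Then, with probability $\gtrsim1$, Algorithm 1 outputs a vector that separates.
\end{theorem}

The proof is in Appendix~\ref{app:search}.

\section{Regret Minimization under a Repetition Cap}\label{sec:regret}

We now turn the search into a learner. Take $d$ as in Theorem~\ref{thm:search} and put
\[
R=Q^4\sqrt{dT},\qquad H=(2r-1)(\lfloor\log_{4/3}n\rfloor+2).
\]
If $R\ge T$, the learner plays arbitrarily.

\paragraph{Trainers and clients.} A context that helped to design a test cannot be classified with fresh noise, because it may have no tickets left for the relevant arms. We therefore use cross-fitting. Order the contexts at random and divide them into two halves. We run two copies of the procedure below, one in the odd rounds and one in the even rounds. Copy $p$ takes $H$ disjoint \emph{folds} of $\lfloor S/(2H)\rfloor$ \emph{trainers} from half $p$. The contexts of the other half are its \emph{clients}. Each copy starts with a single cluster containing all its trainers and clients.

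\paragraph{Intervals.} A cluster keeps an interval $I_j$ for every arm, initially $[0,1]$. Let $\underline\theta$ and $\overline\theta$ be the $m$-th largest lower and upper endpoints. Arm $j$ is \emph{accepted} if $I_j$ lies strictly above $\overline\theta$, \emph{rejected} if it lies strictly below $\underline\theta$, and \emph{active} otherwise; compare \citet{bubeck2013}. Let $U$ be the set of active arms. Their intervals will all have the same width $\epsilon$. The \emph{slack} $s$ is $n$ minus the number of tickets of accepted arms.

\medskip\noindent\textbf{Algorithm 2 (one epoch of a cluster).} The $e$-th epoch along a line of descent uses the members of fold $e$ that belong to the cluster. Let $F$ be their number.
\begin{enumerate}
\item \emph{Budget.} Put $N=\lfloor F/Q^2\rfloor$. If $N=0$, stop the cluster. Otherwise put $t=\lceil R/(N\epsilon)\rceil$. The epoch is to occupy the next $2Q^2t$ rounds. If it would end after round $s$, cancel it and stop the cluster.
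\item \emph{Readings.} The epoch is \emph{coarse} if $B\epsilon^2\ge\Lambda^3$, and then $\beta=\lceil\Lambda^3/\epsilon^2\rceil$. Otherwise it is \emph{fine}, and $\beta=\max\{1,\lfloor B/2\rfloor\}$. Put $\tau=\lfloor t/\beta\rfloor$. Let $\bar Y_j$ be the mean reward of the first $\beta$ tickets of arm $j$, and let $c_j$ be the midpoint of $I_j$. The reading is
\[
\xi_j=\mathrm{clip}_{[-1,1]}\big(\sqrt\beta\,(\bar Y_j-c_j)/\Lambda^2\big).
\]
A second reading uses the next $\beta$ tickets.
\item \emph{Votes.} Using $N$ trainers, obtain $\min\{N,\lfloor N\tau/|U|\rfloor\}$ readings of each active arm from distinct trainers. Vote \emph{up} if their mean is nonnegative, and \emph{down} otherwise.
\item \emph{Tests.} In a fine epoch, run Algorithm 1 independently $Q$ times. Every output $w$ gives the test $\sum_jw_j\xi_j/|w|$. In a coarse epoch, each of $N$ pairs of trainers measures $\sqrt\beta\,\bar Y_j$ on a random set of $\min\{\tau,|U|\}$ active arms. If the two members of some pair differ by at least $3\Lambda$ on some arm, take $\sqrt\beta\,\bar Y_j$ for one such arm as the test.
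\item \emph{Splitting.} Remove fold $e$ and apply every test to all remaining members. For each test, sort the scores and cut at gaps larger than $4\sqrt\Lambda$. The parts of the common refinement become clusters and inherit the intervals and votes.
\item \emph{Shrinking.} After every $2r-1$ epochs, take the majority of the last $2r-1$ votes on each active arm. Delete the bottom quarter of its interval if the majority is up, and the top quarter otherwise.
\end{enumerate}
An epoch uses at most $Q\Lambda+1$ batches. It therefore needs at most $2N(Q\Lambda+1)\le F$ trainers and at most $3t(Q\Lambda+1)\le Q^2t$ rounds of its own copy.

\paragraph{The remaining rounds.} Suppose that a context belongs to a running epoch and is not asked for a new ticket. It then spends any unused ticket of an arm that is active in this epoch. Such a ticket exists, because there are at least $s$ active tickets and the epoch ends by round $s$.

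When all its epochs in both copies have ended, the context forms a set $Z$ of $n$ tickets. This set contains the accepted tickets of the stopped cluster in which it is a client, and is completed with active tickets of that cluster. The context spends its remaining rounds on unused tickets of $Z$. It gives priority to tickets that were accepted during the epoch that ended last.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds for all $r$-lumpable instances and all caps $B$, provided that $n\le S(S+K)$. With the spectral seed, the learner runs in time polynomial in $S,K,n$ and has
\[
\Reg_T\le\big(2r\log(2SKn)\big)^C\sqrt{\dpo T}.
\]
With the exhaustive seed, the same regret bound holds with $\ds$ in place of $\dpo$.
\end{theorem}

The condition on $n$ holds automatically when $B\le S$. The proof is in Appendix~\ref{app:regret}.

\section{From Planted Cliques to Context-lumpable Bandits}\label{sec:lower}

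We first record the lower bound that holds for all learners.

\begin{proposition}\label{prop:stat}
If $m\le K/16$, every learner has regret $\Omega(\min\{T,\sqrt{\ds T}\})$ on some $2$-lumpable instance.
\end{proposition}

The remaining term of $\dpo$ rests on the following assumption. It is a weak form of the bipartite planted clique conjecture of \citet{brennan2020}.

\begin{conjecture}\label{conj}
Fix $\eta\in(0,1/2)$, and let $p,q\to\infty$ be polynomially related. Under the null hypothesis, a matrix is uniform on $\{0,1\}^{p\times q}$. Under the alternative, a uniformly placed $\lfloor p^{1/2-\eta}\rfloor\times\lfloor q^{1/2-\eta}\rfloor$ submatrix is then set to one. No randomized polynomial-time test has both error probabilities tending to zero.
\end{conjecture}

\begin{theorem}\label{thm:hard}
Assume Conjecture~\ref{conj}. Let $K=S^{\kappa+o(1)}$, $m=S^{\nu+o(1)}\le K/16$ and $B\le S^{O(1)}$ be efficiently computable functions of $S$. For every $\delta\in(0,1)$ there is an $r=O(1/\delta)$ such that every polynomial-time learner has, for infinitely many $S$, an $r$-lumpable instance with
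\[
\Reg_T\ge S^{-\delta}\min\{T,\sqrt{\dpo T}\}.
\]
\end{theorem}

The reduction hashes the $K$ arms to far fewer columns of the input matrix. It turns each entry into a limited supply of rewards. Under the null hypothesis the learner gains no information about the hash, so it exhausts no supply, however adaptively it plays. Under the alternative the good arms lie in a few columns, so a learner with small regret must exhaust one. The test simply reports whether this happens. Both results are proved in Appendix~\ref{app:lower}.

These lower bounds also apply to slates. A learner that shows each context $m$ distinct arms at each of $B$ visits obeys the cap and has the same benchmark, even if it may repeat an arm at every visit.

\section{Conclusions and Future Directions}

We found the optimal polynomial-time regret of context-lumpable bandits under every repetition cap, assuming the bipartite planted clique conjecture. Already for a constant number of blocks, it can exceed the minimax regret by a power of $S$.

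We did not optimize the powers of $r$ and of the logarithms, and the best dependence on $r$ is open. Our algorithm serves all contexts equally often. Unequal arrival rates would give contexts of one block different sets of optimal arms, and our analysis does not cover that case. It also remains to treat general low-rank matrices, and to base the lower bound on planted clique in ordinary graphs.

\begin{thebibliography}{99}
\bibitem[Ariu et al.(2020)]{ariu2020} K.~Ariu, N.~Ryu, S.-Y. Yun and A.~Prouti\`ere. Regret in online recommendation systems. \emph{NeurIPS}, 2020.
\bibitem[Berthet and Rigollet(2013)]{berthet2013} Q.~Berthet and P.~Rigollet. Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}, 2013.
\bibitem[Brennan and Bresler(2020)]{brennan2020} M.~Brennan and G.~Bresler. Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}, 2020.
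\bibitem[Brennan et al.(2018)]{brennan2018} M.~Brennan, G.~Bresler and W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}, 2018.
\bibitem[Bresler et al.(2014)]{bresler2014} G.~Bresler, G.~H. Chen and D.~Shah. A latent source model for online collaborative filtering. \emph{NeurIPS}, 2014.
\bibitem[Bresler and Karzand(2021)]{bresler2021} G.~Bresler and M.~Karzand. Regret bounds and regimes of optimality for user-user and item-item collaborative filtering. \emph{IEEE Transactions on Information Theory}, 2021.
\bibitem[Bubeck et al.(2013)]{bubeck2013} S.~Bubeck, T.~Wang and N.~Viswanathan. Multiple identifications in multi-armed bandits. \emph{ICML}, 2013.
\bibitem[Cover and Thomas(2006)]{cover2006} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.
\bibitem[Even et al.(2025)]{even2025} B.~Even, C.~Giraud and N.~Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647, 2025.
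\bibitem[Florescu and Perkins(2016)]{florescu2016} L.~Florescu and W.~Perkins. Spectral thresholds in the bipartite stochastic block model. \emph{COLT}, 2016.
\bibitem[Karzand and Bresler(2025)]{karzand2025} M.~Karzand and G.~Bresler. Optimal sequential recommendations: exploiting user and item structure. arXiv:2504.19476, 2025.
\bibitem[Lee et al.(2023)]{lee2023} C.-W. Lee, Q.~Liu, Y.~Abbasi-Yadkori, C.~Jin, T.~Lattimore and C.~Szepesv\'ari. Context-lumpable stochastic bandits. \emph{NeurIPS}, 2023.
\bibitem[L\"offler et al.(2022)]{loffler2022} M.~L\"offler, A.~S. Wein and A.~S. Bandeira. Computationally efficient sparse clustering. \emph{Information and Inference}, 2022.
\bibitem[Lu and Zhang(2026)]{lu2026} C.~Lu and Z.~Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.
\bibitem[Ma and Wu(2015)]{ma2015} Z.~Ma and Y.~Wu. Computational barriers in minimax submatrix detection. \emph{Annals of Statistics}, 2015.
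\bibitem[Mardia et al.(2024)]{mardia2024} J.~Mardia, K.~A. Verchand and A.~S. Wein. Low-degree phase transitions for detecting a planted clique in sublinear time. \emph{COLT}, 2024.
\bibitem[Pal et al.(2023)]{pal2023} S.~Pal, A.~S. Suggala, K.~Shanmugam and P.~Jain. Blocked collaborative bandits: online collaborative filtering with per-item budget constraints. \emph{NeurIPS}, 2023.
\bibitem[Vershynin(2018)]{vershynin2018} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Yuan and Zhang(2013)]{yuan2013} X.-T. Yuan and T.~Zhang. Truncated power method for sparse eigenvalue problems. \emph{Journal of Machine Learning Research}, 2013.
\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}

Besides the inequalities of Markov, Hoeffding, Chernoff and Pinsker, we use the following standard facts. For (a) and (b) see \citet[Sections 2.8 and 5.6]{vershynin2018}, and for (c) see \citet[Section 11.1]{cover2006}. Part (d) is Auerbach's lemma, and (e) is the Paley--Zygmund inequality.

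\begin{lemma}\label{lem:aux}
\begin{enumerate}
\item[(a)] If $\zeta_1,\zeta_1',\dots,\zeta_N,\zeta_N'$ are independent, centered and $1$-subgaussian, then $|N^{-1}\sum_s\zeta_s\zeta_s'|\le C(\sqrt{u/N}+u/N)$ with probability at least $1-2e^{-u}$.
\item[(b)] Let $\widehat\Sigma$ be the empirical second-moment matrix of $N$ i.i.d.\ vectors in $[-1,1]^\ell$, with mean $\Sigma$. Then $\|\widehat\Sigma-\Sigma\|\le C(\sqrt{\|\Sigma\|\ell u/N}+\ell u/N)$ in operator norm, with probability at least $1-2\ell e^{-u}$.
\item[(c)] If a distribution on $[r]$ has masses that are multiples of $1/S$, then $S$ independent draws have exactly this empirical distribution with probability at least $(S+1)^{-r}$.
\item[(d)] A finite-dimensional normed space has a basis of unit vectors in which every coordinate of every vector is bounded in absolute value by the norm of that vector.
\item[(e)] If $\E W>0$, then $\Pr(W\ge\E W/2)\ge(\E W)^2/(4\E W^2)$.
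\end{enumerate}
\end{lemma}

\section{Proofs for Section~\ref{sec:search}}\label{app:search}

We deduce the theorem from two lemmas and then prove the lemmas.

\subsection{Proof of Theorem~\ref{thm:search}}

Let $V_1\ge V_2\ge\cdots$ be the values $\|D_j\|^2$. Replace $k$ by a maximizer of $kV_k$ over $k\le\min\{m,|U|\}$, and put $v=V_k\le1$. This preserves \eqref{eq:H}. With probability $\gtrsim1$ the algorithm draws $L\in[|U|/k,2|U|/k)$, and we assume that it does. A given arm then appears in a given heat with probability at most $2/k$.

We have $k,\tau\le m$, $N\le S$, $d\ge S+K$ and $L\le2K/k$. Hence \eqref{eq:H} gives
\begin{equation}\label{eq:basic}
kv\ge Q^6,\qquad\tau v\ge Q^6,\qquad\frac{Nv}L\ge\frac{Q^6}2,\qquad\frac{N\tau v^2}L\ge\frac{Q^{12}}2.
\end{equation}
It also gives $Nv\ge Q^6d/m$ and $N\tau v/L\ge Q^6md/(2K)$. Squaring these two inequalities, we obtain
\begin{equation}\label{eq:three}
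Nv^2\ge Q^{12}\frac{d^2}{m^2S},\qquad
\frac{N\tau v^2}{L^2}\ge\frac{Q^{12}}4\,\frac{md^2}{K^2S},\qquad
\frac{N\tau^2v^2}{L^2}\ge\frac{Q^{12}}4\,\frac{m^2d^2}{K^2S}.
\end{equation}
These three bounds account for the three expressions involving $\sqrt S$ in $\dpo$.

For a heat $(j_1,\dots,j_L)$, define
\[
M=\max_l\|D_{j_l}\|,\qquad\Psi(z)=\E\max_l|\ip z{D_{j_l}}|.
\]
The function $\Psi$ is a norm on the span of the $D_j$. The choice of $k$ gives $V_l\le kv/l$ for $l\le k$, so
\begin{equation}\label{eq:M}
\E M^2\le v+\frac2k\sum_{l\le k}V_l\lesssim v,\qquad\Psi(z)\le\|z\|\,\E M\lesssim\sqrt v\,\|z\|.
\end{equation}
Let $\mathcal Z$ be the convex set of all $x$ in the span such that $|\ip zx|\le\Psi(z)$ for every $z$. If a rule picks one signed arm, or none, from a random heat, then the expectation of the picked vector $\pm D_j$ lies in $\mathcal Z$. For $x\in\mathcal Z$ we have $\|x\|^2\le\Psi(x)$, and hence $\|x\|\lesssim\sqrt v$.

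\begin{lemma}[Seed]\label{lem:seed}
There is a power of two $a\le1/v$ with $Nav^2\ge Q^2$, and with $a=1$ or $a\ge Q^2$, for which the following holds with probability $\gtrsim1$. The seed either separates or has a positive multiple $w$ satisfying
\[
|w|^2\lesssim1/a,\qquad\|Dw\|^2\lesssim v,\qquad\Psi(Dw)\gtrsim v.
\]
If $a=1$, then $w$ is a coordinate vector.
\end{lemma}

\begin{lemma}[Growth]\label{lem:growth}
Suppose that $w$ does not separate, $|w|^2\lesssim1/a$ and $Nav^2\ge Q^2$. Suppose also that either $a\ge Q^2$, or $w$ is a coordinate vector with $\|Dw\|^2\lesssim v$. Let $w'$ result from a growth step of size $a'$, where $Q^2\le a'\le\min\{Q^2a,2Q^2/v\}$. With probability at least $1-\Lambda^{-2}$, there is an $x\in\mathcal Z$ such that
\[
|w'|^2\lesssim1/a',\qquad\|Dw'-x\|\lesssim\sqrt v/Q,\qquad\Psi(Dw)-\ip{Dw}x\lesssim v/Q.
\]
The exponents implicit in the first two conclusions do not depend on those in the hypotheses.
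\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
With probability $\gtrsim1$, the algorithm draws the value $a$ of Lemma~\ref{lem:seed} and the seed succeeds. The growth step is unchanged when its input is rescaled, so we may start from the vector $w_0$ of that lemma. Let $w_1,w_2,\dots$ be the subsequent vectors, up to the first whose size is at least $Q^2/v$. All these sizes are at most $2Q^2/v\le\tau$, and there are fewer than $\Lambda$ steps.

With probability at least $1-1/\Lambda$, either some $w_l$ separates or the conclusions of Lemma~\ref{lem:growth} hold at every step. The implicit exponents do not accumulate, by the last sentence of that lemma. In the second case write $y_l=Dw_l$, and let $x_l\in\mathcal Z$ be the vector that the lemma attaches to $w_l$.

At the first step, $\ip{y_0}{x_1}\gtrsim v$ and $\|y_0\|^2\lesssim v$. Thus $\Psi(x_1)\ge\|x_1\|^2\gtrsim v$, and $\Psi(y_1)\gtrsim v$ by \eqref{eq:M}. For $l\ge1$ and a fixed $\Delta\lesssim v/Q$,
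\[
\Psi(y_{l+1})\ge\Psi(x_{l+1})-\Delta\ge\ip{x_{l+1}}{x_l}-\Delta\ge\ip{x_{l+1}}{y_l}-2\Delta\ge\Psi(y_l)-3\Delta.
\]
The second inequality uses $x_l\in\mathcal Z$. The total loss is at most $3\Lambda\Delta\lesssim v/Q$. So the last vector still has $\Psi(y_l)\gtrsim v$, and therefore $\|y_l\|^2\gtrsim v$. Since $|w_l|^2\lesssim v/Q^2$, it separates.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:seed}}

We begin with two facts about $a$ independent heats. Markov's inequality will be applied with failure probability $\Lambda^{-c}$, for a suitable absolute constant $c$.

\paragraph{Upper bounds.} Let $M_1,\dots,M_a$ be the values of $M$ in these heats. Let $\widehat\Psi(z)$ be the average of $\max_l|\ip z{D_{j_l}}|$ over the heats. Take a basis $(z_i)$ for $\Psi$ from Lemma~\ref{lem:aux}(d). Then $\widehat\Psi(z)\le\Psi(z)\sum_i\widehat\Psi(z_i)$, and the sum has mean at most $r$. So Markov's inequality gives
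\begin{equation}\label{eq:sound}
\sum_{u\le a}M_u^2\lesssim av,\qquad\widehat\Psi(z)\lesssim\Psi(z)\quad\text{for all }z\text{ in the span}.
\end{equation}

\paragraph{A reference choice.} There are at most $r^2$ probe types, and $D_j(b',b)=-D_j(b,b')$. So each of the $k$ arms of largest norm has a type $c$ with $\sqrt{\pi(c)}D_j(c)\ge\sqrt v/r$. At least $k/r^2$ of them share the same $c$; call these arms targets. The reference rule picks the first target in a heat, if there is one. This happens with probability at least $1/(2r^2)$. The mean $\bar x\in\mathcal Z$ of the picked vector therefore satisfies $\|\bar x\|\ge\sqrt v/(2r^3)$.

Apply the rule to at most $2a$ heats, and discard every pick that also occurs in another heat. Given one heat, its pick is discarded with probability at most $4a/k$. This is at most $4Q^{-6}$ when $a\le1/v$. Hence discarding changes the average of $a$ picked vectors by a vector of expected norm $\lesssim\sqrt v/Q^6$.

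\paragraph{Choice of $a$.} If $Nv^2\ge Q^2$, take $a=1$. Otherwise take the least power of two with $Nav^2\ge Q^4$ for the exhaustive seed, or with $Nav^2\ge Q^4L$ for the spectral seed. In both of these cases $a\ge Q^2$, and $av\le2Q^4L/(Nv)\le1$ by \eqref{eq:basic}.

We must check that $aL\le\tau$ when $a>1$. For the exhaustive seed this follows from the last bound in \eqref{eq:basic}. For the spectral seed, $Nv^2<Q^2$ and the first bound in \eqref{eq:three} force $d<m\sqrt S$. Since $d=\dpo$, it follows that $d\ge K\sqrt{S/m}$. The second bound in \eqref{eq:three} then gives $aL\le2Q^4L^2/(Nv^2)\le\tau$.

\paragraph{Case $a=1$ and $B\ge2$.} Each position is read by $N_0=\lfloor N/\lceil L/\tau\rceil\rfloor$ probes, and $N_0v^2\gtrsim Q^2$ by \eqref{eq:basic}. By Hoeffding's inequality, all estimates have error $\lesssim v/Q$. With probability at least $1-1/e$, the heat contains an arm of squared norm at least $v$. The returned arm $j$ then satisfies
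\[
v/2\le\|D_j\|^2\le\widehat\Psi(D_j)\lesssim\Psi(D_j).
\]
Also $\|D_j\|^2\le M_1^2\lesssim v$.

\paragraph{Case $a=1$ and $B=1$, and the exhaustive seed.} Both procedures maximize an estimate of $\ip{Dw}{Dw'}$ over all choices. For the reference choice before discarding, this inner product has mean $\|\bar x\|^2\gtrsim v$ and second moment at most $(\E M^2)^2\lesssim v^2$. By Lemma~\ref{lem:aux}(e), with probability $\gtrsim1$ some valid choice has inner product $\gtrsim v$ and \eqref{eq:sound} holds for both groups. In particular $\|Dw\|^2,\|Dw'\|^2\lesssim v$ for every choice.

It suffices to show that all estimates have error $\lesssim v/Q$. The maximizer then satisfies
\[
v\lesssim\ip{Dw}{Dw'}\le\widehat\Psi(Dw)\lesssim\Psi(Dw),
\]
where $\widehat\Psi$ refers to the second group. It also has $|w|^2\le1/a$.

If $a=1$, each pair is read by $N_0=\lfloor N/\lceil L/\tau\rceil^2\rfloor$ probes. Here $B=1$, so $d\ge K\sqrt S/m$. The third bound in \eqref{eq:three} gives $N_0v^2\gtrsim Q^2$, and Hoeffding's inequality applies.

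If $a>1$, let $\widehat\pi$ be the empirical law of the probe types, and put $\chi^2=\sum_c(\widehat\pi(c)-\pi(c))^2/\pi(c)$. Its mean is at most $r^2/N$, so we may assume $\chi^2\lesssim1/N$. Write $y=Dw$ and $y'=Dw'$. Both are bounded by one, so Cauchy--Schwarz gives
\[
|\ip y{y'}_{\widehat\pi}-\ip y{y'}|\le\|y\|\chi\lesssim\sqrt{v/N}.
\]
In the same way $\|y\|_{\widehat\pi}^2,\|y'\|_{\widehat\pi}^2\lesssim v$. Given the types, the noises in $w\cdot X$ and $w'\cdot X$ are independent and $a^{-1/2}$-subgaussian. Apply Hoeffding's inequality to the two cross terms and Lemma~\ref{lem:aux}(a) to the product of the noises. After a union bound over at most $(L+1)^{2a}$ choices, every estimate differs from $\ip y{y'}_{\widehat\pi}$ by
\[
\lesssim\sqrt{v/N}+1/\sqrt{aN}+1/N.
\]
This is $\lesssim v/Q$, because $Nv\ge Q^6/2$ and $Nav^2\ge Q^4$.

\paragraph{The spectral seed.} Let $G$ be the Gram matrix of the vectors $D_j$ over the at most $aL$ distinct arms drawn. Let $G_0$ be its diagonal part, and let $\widehat G$ be the matrix formed by the seed. Then $\E\widehat G=G-G_0$. The full second-moment matrix has norm at most $1+\|G\|$, and $aL/N\le(av)^2/Q^4\le1$. Deleting the diagonal at most doubles an operator norm. So Lemma~\ref{lem:aux}(b) gives
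\[
\rho:=\|\widehat G-(G-G_0)\|\lesssim\sqrt{1+\|G\|}\;av/Q^2.
\]
If $\|G\|\ge Q$, the top unit eigenvector $\widehat w$ has $\|D\widehat w\|^2\ge\|G\|-1-2\rho>\Lambda^2$, and it separates. Otherwise $\rho\lesssim av/Q$.

Let $u$ put weight $a^{-1/2}$ on the reference picks that are not discarded. Then $|u|\le1$. Write $Du=\sqrt a\,x_*$. Since $a\ge Q^2$, Markov's inequality gives $\|x_*-\bar x\|\lesssim\sqrt v/Q$. By \eqref{eq:sound}, $\|G_0\|\lesssim av$ and $|G_0u|\lesssim\sqrt a\,v\le av/Q$. Consequently
\[
|\widehat Gu-Gu|\lesssim av/Q,\qquad u^\top\widehat Gu\gtrsim av.
\]
The matrix $G$ has rank at most $r$, and $\widehat G\preceq G+\rho I$. Thus all eigenvalues of $\widehat G$ after the top $r$ are at most $\rho$. One of the top $r$ unit eigenpairs $(\lambda,\widehat w)$ must therefore satisfy $\lambda(\widehat w\cdot u)^2\gtrsim av$. For this pair $\lambda\gtrsim av$, and
\[
|\widehat w^\top Gu|\ge\lambda|\widehat w\cdot u|-|\widehat Gu-Gu|\gtrsim\sqrt{\lambda av},\qquad
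\|D\widehat w\|^2\le\lambda+\rho+\|G_0\|\lesssim\lambda.
\]
Put $w=\sqrt{v/\lambda}\,\widehat w$. Then $|w|^2\lesssim1/a$, $\|Dw\|^2\lesssim v$ and $|\ip{Dw}{x_*}|\gtrsim v$. Finally $\Psi(Dw)\ge|\ip{Dw}{\bar x}|\gtrsim v$. The seed returns this eigenvector with probability at least $1/r$. \qed

\subsection{Proof of Lemma~\ref{lem:growth}}

Write $y=Dw$. The variable $X_j\sum_{j'\ne j}w_{j'}X_{j'}$ has mean $\ip y{D_j}-w_j\|D_j\|^2$. Since $w$ does not separate, the sum has conditional mean at most $(\Lambda+1)|w|$ in absolute value for every probe type. Its noise is $|w|$-subgaussian, and $|X_j|\le1$. So the variable is subgaussian at a scale $\lesssim|w|$.

Reveal the readings of all $N$ probes on all of $U$ before the heats are drawn. With probability at least $1-\Lambda^{-3}$, for every position and every arm that might occupy it, the squared error of the average is
\[
\lesssim\frac{|w|^2}{N_0}\lesssim\frac1{aN}+\frac{a'L}{aN\tau}\lesssim\frac{v^2}{Q^2}.
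\]
Here we used \eqref{eq:basic}, which also shows that $N_0\ge1$. Condition on such readings. The winners of the heats are now independent. Let $x$ be the conditional mean of $Dw'$. It is an average of points of $\mathcal Z$, so $x\in\mathcal Z$.

If $a\ge Q^2$, the largest bias $|w_j|\|D_j\|^2$ in a heat has expectation at most $|w|\E M^2\lesssim v/Q$. If $w$ is a coordinate vector, this expectation is at most $(2/k)\|y\|^2\lesssim v/Q$. The signed winner falls short of $\max_l|\ip y{D_{j_l}}|$ by at most twice the largest total error in its heat. This proves the third conclusion.

Independence gives $\E\|Dw'-x\|^2\le\E M^2/a'\lesssim v/Q^2$. Two heats have the same winning arm with probability at most $2/k$, so $\E|w'|^2\le1/a'+2/k\le3/a'$. Markov's inequality gives the first two conclusions. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:regret}

Assume $R<T$. The condition on $n$ gives $R\ge Q^4n$, and hence $S\ge Q^4$. Also $R\ge S$. An epoch that runs has $t\le n/Q^2$ and $Nt\epsilon\ge R$. It follows that
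\begin{equation}\label{eq:epoch}
\epsilon\ge R/T\ge1/n,\qquad N\ge Q^4,\qquad Nt\epsilon^2\ge R^2/T=Q^8d.
\end{equation}
The first bound shows that $H\le\Lambda$ folds suffice. The last bound and $\beta\epsilon^2\le2\Lambda^3$ give $\tau\ge t/(2\beta)\ge1$. In a fine epoch, $\tau\le3t/B\le m$. The claim about running time is immediate from the description of the learner.

Put $\gamma=\sqrt\beta\,\epsilon/(8\Lambda^2)$. By monotone coupling, the mean of a reading is a nondecreasing and $(\sqrt\beta/\Lambda^2)$-Lipschitz function of the mean reward. At mean rewards $c_j\pm\epsilon/4$, the unclipped reading has mean $\pm2\gamma$, and clipping changes this by at most $e^{-\Lambda}\le\gamma$. Therefore
\begin{equation}\label{eq:gamma}
\mu(b,j)\ge c_j+\tfrac\epsilon4\ \Rightarrow\ f_j(b)\ge\gamma,\qquad
\mu(b,j)\le c_j-\tfrac\epsilon4\ \Rightarrow\ f_j(b)\le-\gamma.
\end{equation}

Consider an epoch. Let $\mathcal A$ be the set of blocks represented in its cluster when it starts. Let $S_{\mathcal A}$ be the number of contexts, among all $S$, that belong to these blocks, and let $\omega_b$ be the share of block $b$ among them. We use the following terms.
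\begin{itemize}
\item A vote on arm $j$ is \emph{wrong for $b$} if it is up while $\mu(b,j)<c_j-\epsilon/4$, or down while $\mu(b,j)>c_j+\epsilon/4$.
\item An active arm is \emph{deviant for $b$} if $|f_j(b)-\sum_{b'}\omega_{b'}f_j(b')|\ge\gamma/2$. Let $k_b$ be the smaller of $m$ and the number of such arms.
\item The epoch is \emph{heterogeneous} if $N\omega_bBk_b\epsilon\ge R$ for some $b\in\mathcal A$.
\end{itemize}

\begin{lemma}\label{lem:good}
With probability at least $1-1/T$, no split divides a block, and the following hold in both copies.
\begin{enumerate}
\item[(i)] Whenever Step 1 is executed, $S_{\mathcal A}\lesssim Q^2(N+1)$.
\item[(ii)] Every vote that is wrong for some $b\in\mathcal A$ concerns an arm that is deviant for $b$.
\item[(iii)] Every cluster produced by a heterogeneous epoch contains fewer blocks than $\mathcal A$.
\end{enumerate}
\end{lemma}

For a context $i$ and a copy $p$, let $a^p$ be the projection of $A(i,\cdot)$ onto the product of the last intervals in force for $i$ in that copy. If $i$ takes no part in the copy, these intervals are $[0,1]$. Let $\err_p(i)$ be $B$ times the sum of the $m$ largest values of $|A(i,j)-a^p_j|$. Finally, put
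\[
\Gamma_i=2Q^2\sum t\epsilon,
\]
where the sum is over all epochs of $i$ in both copies, including cancelled ones.

\begin{lemma}\label{lem:one}
Unless the cluster in which $i$ is a client stops with $N=0$, the plays of context $i$ fall short of its optimum by $O(\err_1(i)+\err_2(i)+\Gamma_i)$ in total mean reward.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The failure of Lemma~\ref{lem:good} contributes at most one to the regret, so we work on its event. There are at most $2rH$ epochs. By (i), the clusters that stop with $N=0$ contain $\lesssim Q^2$ contexts, whose regret is $\lesssim Q^2n$. Every other epoch has $t\epsilon\le2R/N$ and $S_{\mathcal A}\lesssim Q^2N$. Hence $\sum_i\Gamma_i\lesssim Q^4R$.

Fix a context $i$ in block $b$, and fix a copy. The distance from $\mu(b,j)$ to $I_j$ increases only when the majority vote is wrong for $b$, and then by at most $\epsilon$. A wrong majority contains at least $r$ wrong votes. By (iii), context $i$ is classified at the end of at most $r-1$ heterogeneous epochs. So one of the wrong votes comes from an epoch that is not heterogeneous, and by (ii) arm $j$ is deviant for $b$ in that epoch. It follows that $\err_p(i)$ is at most the sum of $Bk_b\epsilon$ over the non-heterogeneous epochs of $i$.

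Summed over all contexts, one such epoch contributes at most
\[
\sum_{b\in\mathcal A}S_{\mathcal A}\,\omega_bBk_b\epsilon\le rS_{\mathcal A}R/N\lesssim Q^2R.
\]
Lemma~\ref{lem:one} now gives $\Reg_T\lesssim Q^4R=Q^8\sqrt{dT}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:good}}

\paragraph{Making the trainers independent.} Suppose first that the blocks of the $S$ contexts are drawn independently, with probabilities equal to the true block frequencies. Keep $S_{\mathcal A}$ and $\omega$ defined by these frequencies. Conditioning on the true block sizes recovers the randomly ordered instance. By Lemma~\ref{lem:aux}(c), this conditioning multiplies failure probabilities by at most $(S+1)^r$.

Fix a copy and a chain $\mathcal A_1\supseteq\dots\supseteq\mathcal A_e$ of nonempty sets of blocks. Define an ideal run whose $e'$-th epoch uses exactly those members of fold $e'$ whose blocks lie in $\mathcal A_{e'}$. Give every chain its own random coins for its last epoch. Since ticket rewards are drawn in advance, everything computed in epoch $e$ depends only on the first $e$ folds and the coins along the chain. Given the earlier folds and the number $F$, the trainers of epoch $e$ are independent, with blocks drawn from $\omega$. The tickets of clients and later folds are independent of the tests.

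We show below that, for a fixed chain, the required events fail with probability at most $(2SKn)^{O(1)}e^{-\Lambda}$. There are at most $H(H+1)^r$ chains. If $C_0$ is large, the events therefore hold for all chains in both copies with probability at least $1-1/T$, even after the conditioning. They imply that no block is divided. By induction, every cluster of the actual run then follows the ideal run of its own chain.

\paragraph{Counts.} The number $F$ is binomial with mean at least $S_{\mathcal A}/(4H)$. By Chernoff's bound, $F\ge S_{\mathcal A}/(8H)$ unless $S_{\mathcal A}\le32\Lambda H$. This gives (i).

\paragraph{Votes.} By \eqref{eq:epoch}, $N\tau\gamma^2\gtrsim Q^8K$. In a fine epoch $\tau\le K$, so $N\gamma^2\gtrsim Q^8$. In a coarse epoch $\gamma\gtrsim1$, so $N\gamma^2\gtrsim Q^4$. Each vote therefore averages at least $Q/\gamma^2$ readings. By Hoeffding's inequality, this average is within $\gamma/2$ of $\sum_b\omega_bf_j(b)$. Together with \eqref{eq:gamma}, this gives (ii).

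\paragraph{Finding a test.} Suppose that the epoch is heterogeneous because of block $b$. Then
\begin{equation}\label{eq:het}
N\omega_b\ge R/n\ge Q^4,\qquad N\tau k_b\,\omega_b\gamma^2\gtrsim R\epsilon\,\omega_bk_b\ge\frac{R^2}{NB}\ge Q^8md.
\end{equation}
We claim that some test has means more than $2\Lambda$ apart on two blocks of $\mathcal A$.

In a fine epoch, every deviant arm has $\|D_j\|^2=\frac12\mathrm{Var}_\omega(f_j)\ge\omega_b\gamma^2/8$. So \eqref{eq:het} implies \eqref{eq:H}. By Theorem~\ref{thm:search}, all $Q$ searches fail with probability at most $e^{-\Lambda}$.

In a coarse epoch, let $j$ be deviant for $b$. A block $b'\sim\omega$ has $|f_j(b)-f_j(b')|\ge\gamma/4$ with probability at least $\gamma/8\gtrsim1$. For such a block, the Lipschitz bound gives
\[
\sqrt\beta\,|\mu(b,j)-\mu(b',j)|\ge\sqrt\beta\,\epsilon/32\ge4\Lambda.
\]
Each pair of trainers thus measures an arm with this much separation with probability $\gtrsim\omega_b\min\{1,\tau k_b/K\}$. By \eqref{eq:het}, some pair does so, except with probability $e^{-\Lambda}$. By Hoeffding's inequality, all measurements are within $\sqrt\Lambda$ of their means. Hence some arm is selected, and any selected arm has two means more than $2\Lambda$ apart.

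\paragraph{Splitting.} Every test is $1$-subgaussian given the block, so we may assume that all scores are within $2\sqrt\Lambda$ of their means. No cut then divides a block. The scores lie in at most $r$ intervals of length $4\sqrt\Lambda$. Two blocks with no cut between them therefore have means at most $12r\sqrt\Lambda\le2\Lambda$ apart. So no new cluster contains both of the blocks found above, which proves (iii). \qed

\subsection{Proof of Lemma~\ref{lem:one}}

As intervals shrink, $\underline\theta$ increases and $\overline\theta$ decreases. Hence the active set only shrinks, and all active intervals have the same width $\epsilon$. At least $m$ arms have upper endpoint at least $\overline\theta$. Each is accepted or active, so $\underline\theta\ge\overline\theta-\epsilon$. Fewer than $m$ arms are accepted and at least $m$ are not rejected, so $0<s\le B|U|$.

Let $\theta_p$ be the $m$-th largest entry of $a^p$. In every epoch of $i$ in copy $p$, the vector $a^p$ lies in the product of the intervals, so $\theta_p\in[\underline\theta,\overline\theta]$. Under $a^p$, accepted arms therefore lie above $\theta_p$, rejected arms lie below it, and active arms lie within $2\epsilon$ of it.

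We need two more observations. Replacing $A(i,\cdot)$ by $a^p$ changes the value of any set of at most $n$ tickets by at most $\err_p(i)$. And if an epoch of width $\epsilon$ ends, or would have ended, at round $E$, then $E\epsilon\le\Gamma_i$, because widths never increase.

Consider the copy $p$ in which $i$ is a client. Under $a^p$, the set $Z$ is within $4s\epsilon$ of optimal, where $s$ and $\epsilon$ belong to the cancelled epoch. The stopping rule gives $s\epsilon\le\Gamma_i$. So the true value of $Z$ is within $4\Gamma_i+2\err_p(i)$ of optimal. It remains to compare $Z$ with the set $Z'$ of tickets actually spent.

Number the copies so that the epoch of $i$ that ends last belongs to copy $1$. Say that it ends at round $E_1$ and has width $\epsilon_1$. It has at most $n-E_1$ accepted tickets, so all those that lie in $Z$ are spent. Each ticket of $Z\setminus Z'$ therefore has $a^1$-value at most $\theta_1+2\epsilon_1$.

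The set $Z'\setminus Z$ has the same size as $Z\setminus Z'$, and this size is at most $E_1$. Each of its tickets was spent on an active arm during an epoch of some copy $p$, and so has $a^p$-value at least $\theta_p-2\epsilon$. Each epoch accounts for at most $2Q^2t$ of these tickets. Let $E_2$ be the round at which the last epoch of $i$ in copy $2$ ends, with $E_2=0$ if there is none. Then the value of $Z$ exceeds that of $Z'$ by at most
\[
4\Gamma_i+2\err_1(i)+\err_2(i)+E_2(\theta_1-\theta_2)_+.
\]

There are $n$ tickets with $a^1$-value at least $\theta_1$. At least $E_2$ of them are not accepted in the last epoch of copy $2$. These have $a^2$-value at most $\theta_2+2\epsilon_2$, where $\epsilon_2$ is the width of that epoch. Summing over $E_2$ such tickets gives
\[
E_2(\theta_1-\theta_2)\le\err_1(i)+\err_2(i)+2\Gamma_i,
\]
which completes the proof. \qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

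\subsection{Proof of Proposition~\ref{prop:stat}}

We use Bernoulli rewards with $A(i,j)=(1+\epsilon u_iz_j)/2$, and one prior for each term of $\ds$. Recall that $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac{1+x}2))\le x^2$ for $|x|\le\frac12$.

If each arm is good independently with probability $\rho$, the expected number of good arms, truncated at $m$, is at least $K\rho(1-K\rho/m)$. To see this, count the good arms for which fewer than $m$ other arms are good, and apply Markov's inequality.

\paragraph{The term $S$.} Fix $z_j=1$ on half of the arms and $z_j=-1$ on the rest. Let the $u_i$ be independent uniform signs, and let $\epsilon=c/\sqrt n$ for a small constant $c$. Only the $n$ rewards of context $i$ carry information about $u_i$. By Pinsker's inequality, every play has $u_iz_j=-1$ with probability at least $1/4$. The regret is $\Omega(\epsilon T)=\Omega(\sqrt{ST})$.

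\paragraph{The term $K$.} Let $u_i=1$, and let the $z_j$ be independent Bernoulli variables of mean $\rho=m/(2K)$. An optimal policy makes at least $T/4$ plays with $z_j=1$ in expectation. Let $N_j\le SB$ count the plays of arm $j$, and put $n_j=\E[N_j\mid z_j=0]$. Then $\sum_jn_j\le2T$. Pinsker's inequality gives $\E[N_j\mid z_j=1]\le n_j+SB\epsilon\sqrt{n_j/2}$. The learner's expected number of good plays is thus at most
\[
\rho\big(2T+SB\epsilon\sqrt{KT}\big)=T\big(m/K+\tfrac\epsilon2\sqrt{T/K}\big).
\]
For $\epsilon=\frac18\min\{1,\sqrt{K/T}\}$ this is at most $T/8$. The regret is $\Omega(\min\{T,\sqrt{KT}\})$.

\paragraph{The term for $B=1$.} Let the $u_i$ be independent uniform signs. Let the $z_j\in\{0,\pm1\}$ be independent and symmetric, with $\Pr(z_j\ne0)=\rho=n/(2K)$. An optimal policy has $\sum u_iz_j\ge3T/16$ in expectation over its positive plays. It needs negative plays only if more than $K-n$ arms are negative for a context. By Markov's inequality this has probability at most $1/60$.

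Let $P_z$ be the law of the history given $z$, and let $P_0$ be its law when all rewards are fair coins. Under $P_z$, the posterior mean of $u_i$ is $\tanh(W\operatorname{artanh}\epsilon)$, where $W$ is the sum of $z_{j'}(2y-1)$ over the earlier arms $j'$ and rewards $y$ of context $i$. A play of arm $j$ therefore contributes at most $4\epsilon^4z_j^2W^2$ to $\mathrm{KL}(P_0\|P_z)$. Under $P_0$ the history is independent of $z$, and the arms of a context are distinct. Hence $\E z_j^2W^2\le\rho^2n$, and
\[
\E_z\,\mathrm{KL}(P_0\|P_z)\le\epsilon^4n^4S/K^2.
\]
Take $\epsilon=\frac14\min\{1,\sqrt K/(nS^{1/4})\}$. Under $P_0$, the expected number of plays with $z_j\ne0$ is $\rho T\le T/32$. By Pinsker's inequality it is at most $T/8$ under $P_z$, on average over $z$. The regret is
\[
\Omega(\epsilon T)=\Omega\Big(\min\Big\{T,\sqrt{TK\sqrt S/m}\Big\}\Big).\qed
\]

\subsection{Proof of Theorem~\ref{thm:hard}}

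Put $d_*=\sqrt S\min\{m,K/\sqrt m\}$. If $d_*\le(S+K)S^{o(1)}$, then Proposition~\ref{prop:stat} suffices. Otherwise
\[
\tfrac12+\min\{\nu,\kappa-\nu/2\}>\max\{1,\kappa\}.
\]
This implies $1/2<\nu<1$, $\kappa/2<\nu<\kappa$ and $\kappa<3/2$. It also implies $\dpo\le3d_*$ for large $S$. Suppose that a polynomial-time learner violates the theorem for all large $S$. We construct a test that contradicts Conjecture~\ref{conj}.

\paragraph{Parameters.} Put $\eta=\delta/4$, $r_0=\lceil1/\eta\rceil$ and $r=2r_0+1$. Take
\[
p=S,\qquad q=\big\lceil\max\{m,K^2/m^2\}\big\rceil,\qquad k_1=\lfloor S^{1/2-\eta}\rfloor,\qquad k_2=\lfloor q^{1/2-\eta}\rfloor.
\]
The inequalities on the exponents give $\sqrt S\le q\le KS^{-\Omega(1)}$. Let $L_1$ and $L_2$ be the largest powers of two not exceeding $\sqrt S$ and $m\sqrt q/K$, respectively. Put
\[
\ell=B\lceil\log^2S\rceil,\qquad\alpha=1/\log S,\qquad\epsilon=\alpha/\sqrt{L_1L_2\ell}.
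\]
Since $L_2\le2\max\{1,m^{3/2}/K\}$, we have
\begin{equation}\label{eq:eps}
\epsilon T\ge S^{-o(1)}\sqrt{d_*T}.
\end{equation}

\paragraph{The test.} Given a binary $S\times q$ matrix, proceed as follows.
\begin{enumerate}
\item Let $\varphi$ be the standard normal density. Replace each one by a sample from $\varphi(\cdot-\alpha)$. Replace each zero by a sample from the density proportional to $(2\varphi-\varphi(\cdot-\alpha))_+$, obtained by rejection sampling.
\item Divide the rows into consecutive groups of $L_1$ and the columns into consecutive groups of $L_2$. Apply the orthonormal Walsh--Hadamard transform to each complete group of rows and of columns. Call the result $Y$.
\item For each entry $(i,c)$, draw independent standard normals $G_1,\dots,G_\ell$, with average $\bar G$. Store a supply of $\ell$ bits $\mathbf 1\{Y_{ic}/\sqrt\ell+G_s-\bar G>0\}$.
\item Draw a uniform random map $\phi:[K]\to[q]$ and run the learner. Answer a play of arm $j$ in context $i$ with the next unused bit of entry $(i,\phi(j))$. If that supply is already exhausted, stop and report ``planted''. If the learner finishes, report ``null''.
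\end{enumerate}
This takes polynomial time.

The negative part discarded in Step 1 has mass $e^{-\Omega(\log^2S)}$. Up to total variation $o(1)$, Step 1 therefore produces independent standard normal noise, plus $\alpha$ on the planted submatrix if there is one. Step 2 preserves the law of the noise. It turns the mean into $\alpha u_iz_c/\sqrt{L_1L_2}$, where $u$ and $z$ are integer vectors that vanish under the null hypothesis. Given $u$ and $z$, the bits in Step 3 are independent with means $\Phi(\epsilon u_iz_c)$, where $\Phi$ is the standard normal distribution function.

Until it is stopped, the learner therefore faces the bandit instance
\[
A(i,j)=\Phi\big(\epsilon u_iz_{\phi(j)}\big).
\]
Couple the test with a complete run on this instance. The test reports ``planted'' exactly when the complete run has an \emph{overload}: some context makes more than $\ell$ plays on arms with the same value of $\phi$.

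\paragraph{The null hypothesis.} All rewards of the complete run are fair coins, so its history is independent of $\phi$. Given that history, the load on $(i,c)$ is a sum of independent variables in $[0,B]$, with total mean $n/q\le B$. By Chernoff's bound it exceeds $\ell$ with probability $e^{-\Omega(\log^2S)}$. A union bound shows that an overload has probability $o(1)$.

\paragraph{The alternative.} We have $k_1L_1/S\le S^{-\eta}$ and $k_2L_2/q\le q^{-\eta}$. The probability that some group contains more than $r_0$ planted rows is at most $S\cdot S^{-\eta(r_0+1)}=o(1)$. With probability $1-o(1)$, no planted row lies in an incomplete group, and at least half of the planted rows are alone in their groups. The same statements hold for columns.

At least half of the entries in each Walsh--Hadamard column are positive. Thus, with probability $1-o(1)$:
\begin{itemize}
\item $|u_i|\le r_0$ and $|z_c|\le r_0$ for all $i,c$, so the instance is $r$-lumpable;
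\item at least $k_1L_1/4\ge S^{1-\eta}/16$ contexts have $u_i=1$;
\item at least $k_2L_2/4$ columns have $z_c=1$, and at most $k_2L_2$ have $z_c\ne0$.
\end{itemize}
Put $k=Kk_2L_2/q$, so that $mq^{-\eta}/4\le k\le m$ and $k\to\infty$. By Chernoff's bound for $\phi$, with probability $1-o(1)$ at least $k/8$ arms have $z_{\phi(j)}=1$, and at least $m$ arms have $z_{\phi(j)}=0$.

Consider a context with $u_i=1$. Its optimal total reward exceeds $n/2$ by $\Omega(Bk\epsilon)$. If there is no overload, it makes at most $\ell k_2L_2$ plays on arms with $z_{\phi(j)}\ne0$. Its total mean reward then exceeds $n/2$ by at most
\[
\ell k_2L_2\,r_0\epsilon=Bk\epsilon\cdot\frac{r_0q\lceil\log^2S\rceil}K=o(Bk\epsilon).
\]
No context exceeds its optimum in total mean reward. A run without overload therefore falls short of the optimum by
\[
\Omega(S^{1-\eta}Bk\epsilon)=\Omega\big((Sq)^{-\eta}\epsilon T\big)\ge S^{-3\eta}\sqrt{d_*T}
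\]
for large $S$, using \eqref{eq:eps} and $q\le S^{3/2}$.

By assumption, the expected shortfall on every such instance is at most $S^{-4\eta}\sqrt{3d_*T}$. Markov's inequality shows that an overload occurs with probability $1-o(1)$. Both error probabilities of the test tend to zero, which contradicts Conjecture~\ref{conj}. \qed

\end{document}
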